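\documentclass[10pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}

\title{Lower Bounds on the Number of Unknowns in Linearly Parametrized
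Output Feedback LQR for Continuous-Time MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This article asks how small the Bellman regressions of model-free output feedback linear quadratic regulation (LQR) can be made. For a controllable and observable plant with $n\ge2$ states and $m$ inputs, Chen, Liu, Wang, Lin, and Fu reduced the number of unknowns to $d(d+1)/2+md$ with $d=n(m+1)$. We consider all parametrizations that are linear in the unknowns and reproduce the optimal value function and policy exactly, on every input--output history of every plant near a given one. The basis functions may be arbitrary nonlinear functions of the history, and each plant may select its own from a countable list. Let $\nu$ be the largest observability index and let $r=n+m(\nu-1)$. If at least two observability indices equal $\nu$, the minimum number of unknowns is exactly $r(r+1)/2+mr$. Otherwise, it lies between this number and the one obtained by replacing $r$ with $r-m$. The proof constructs plants that share a space of trajectories and shows that their Riccati solutions satisfy no affine relation on that space. For the aircraft benchmark of Chen et al., the $102$ unknowns can be reduced to $33$, and no such parametrization has $32$.
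\end{abstract}

\section{Introduction}

Reinforcement learning can solve the linear quadratic regulation (LQR) problem without a model of the plant. In continuous time, policy iteration (PI)~\cite{Jiang2012} and value iteration (VI)~\cite{Bian2016} expand the value function and the policy in known basis functions, and obtain the coefficients from a linear regression built on the Bellman equation. Each data interval supplies one scalar equation. The number of unknowns therefore governs both the amount of data and the cost of an iteration.

When only the output is measured, the basis functions must be formed from past inputs and outputs. For a plant with $n$ states, $m$ inputs, and $p$ outputs, Rizvi and Lin~\cite{Rizvi2020} used the linear and quadratic monomials of a filtered vector of dimension $d=n(m+p)$, which gives $d(d+1)/2+md$ unknowns. Chen et al.~\cite{Chen2026a} proved that only $n(m+1)$ entries of this vector are independent and selected them from data. They later generated a vector of that dimension directly~\cite{Chen2026b}. Xie et al.~\cite{Xie2026} removed the redundancy by a projection. When all observability indices are equal, shorter filters are available~\cite{Bosso2025}. Other savings leave the filter unchanged. The gain can be eliminated from the unknowns when the filtered system has a known input matrix~\cite{Lin2025}, and, under state feedback, the value matrix can be eliminated instead~\cite{Wu2026}.

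These results are upper bounds, and the closest lower bounds known to us concern other quantities. Ran-Milo, Assos, and Hazan~\cite{RanMilo2026} bound the number of fixed linear filters needed to predict a scalar output with bounded coefficients. Tu and Recht~\cite{Tu2019} and Cheikhi and Russo~\cite{Cheikhi2024} study the statistical inefficiency of value-based methods with measured states. Van Waarde et al.~\cite{vanWaarde2020} determine when all systems consistent with given input--state data have a common optimal gain. We borrow their viewpoint of examining the plants that the data cannot distinguish.

Linear independence of the monomials does not show that their number is minimal. In filtered coordinates, the optimal value matrices have rank $n$ and depend on only $n(m+p)$ plant parameters, so they might lie in a small subspace. Moreover, a basis function need not be a monomial. It may process the whole history nonlinearly, and a typical history determines the plant.

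This article gives a lower bound that allows for all of these possibilities. Consider a controllable and observable plant with $n\ge2$ and largest observability index $\nu$, and let $r=n+m(\nu-1)$. We require a parametrization to be linear in the unknowns and exact on all histories of all nearby plants, with basis functions drawn from a countable list. If the index $\nu$ occurs at least twice, the least number of unknowns is
\[
\frac{r(r+1)}2+mr .
\]
This case includes generic plants whenever $p$ does not divide $n-1$. If $\nu$ occurs once, as it does for $p=1$, we prove the lower bound with $r-m$ in place of $r$ and leave the exact value open. The policy alone needs exactly $mr$ unknowns in both cases.

The upper bound uses a classical filter, and the contribution is the lower bound. We build a family of plants of order $n$ that share a space of exponential trajectories. On these trajectories, no basis function can tell the plants apart. We then continue the Riccati solution analytically along the family, up to plants at which any one or two prescribed modes lose controllability. The singularities at those plants isolate every entry of the value matrix and of the gain.

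Section~2 collects the facts on Riccati equations and filters that we use. Section~3 formulates the problem and proves the bounds. Section~4 gives the consequences for model-free learning, Section~5 treats the aircraft benchmark, and Section~6 concludes. A general position lemma is proved in the appendix.

\emph{Notation:} The space of real symmetric $d\times d$ matrices is $\mathbb S^d$, $\col(\cdot)$ stacks its arguments, and $\|v\|_R^2=v\T Rv$. We write $\partial$ for $d/dt$. The imaginary axis includes the origin. A set is \emph{null} if it has Lebesgue outer measure zero. Countable sets may be finite. Two systems are \emph{similar} if they differ by an invertible linear change of state.

\section{Preliminaries}

A \emph{plant} is a triple $\theta=(A,B,C)$, which describes the system
\begin{equation}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\R^n,\quad u\in\R^m,\quad y\in\R^p .
\label{eq:plant}
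\end{equation}
It is \emph{minimal} if it is controllable and observable. Minimality is preserved by small perturbations. We work near a nominal plant $\theta_0$.

\begin{assumption}
The plant $\theta_0$ is minimal and has order $n\ge2$.
\label{ass:minimal}
\end{assumption}

For $\theta_0=(A,B,C)$, define
\[
\cN_0=\R^n,\qquad \cN_k=\ker\col(C,CA,\ldots,CA^{k-1}),\quad k\ge1 .
\]
These subspaces decrease strictly until they reach $\{0\}$. Set
\begin{equation}
\nu=\min\{k:\cN_k=\{0\}\},\qquad \mu=\dim\cN_{\nu-1},\qquad r=n+m(\nu-1).
\label{eq:indices}
\end{equation}
Thus $\nu$ is the largest observability index, and $\mu\ge1$ is the number of observability indices equal to $\nu$.

\subsection{Stabilizing Solutions of the Riccati Equation}

The cost is $\int_0^\infty(\|y\|_{Q_y}^2+\|u\|_R^2)\,dt$, where $Q_y>0$ and $R>0$ are fixed throughout. We call $(P,K)$ a \emph{stabilizing pair} of $\theta$ if $P$ is symmetric, $A+BK$ is Hurwitz, and
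\begin{equation}
A\T P+PA+C\T Q_yC-PBR^{-1}B\T P=0,\qquad K=-R^{-1}B\T P .
\label{eq:are}
\end{equation}
For symmetric $P$, comparison of coefficients shows that~\eqref{eq:are} holds if and only if
\begin{equation}
\partial(x\T Px)+\|y\|_{Q_y}^2+\|u\|_R^2=\|u-Kx\|_R^2
\label{eq:square}
\end{equation}
along all solutions of~\eqref{eq:plant}. For a minimal plant, $x\T Px$ is the optimal cost and $Kx$ is the optimal input.

\begin{lemma}
A plant, minimal or not, has a stabilizing pair if and only if it is stabilizable and has no unobservable eigenvalue on the imaginary axis. The pair is unique. Such plants form an open set, on which the pair is a real analytic function of $(A,B,C)$.
\label{lem:riccati}
\end{lemma}

\begin{proof}
Existence and uniqueness are standard~\cite[Ch.~13]{Zhou1996}. The derivative of the Riccati expression with respect to $P$ is $X\mapsto(A+BK)\T X+X(A+BK)$. It is invertible on $\mathbb S^n$ because $A+BK$ is Hurwitz. The analytic implicit function theorem gives the last assertion.
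\end{proof}

\subsection{Filtered Realizations}

Let $\kappa\ge0$, and let $\Lambda(s)=\sum_{j=0}^\kappa\alpha_js^j$ be a Hurwitz polynomial with $\alpha_\kappa=1$. For any plant $\theta$, consider
\begin{equation}
\dot\xi=A\xi+B\eta_0,\qquad
\dot\eta_j=\eta_{j+1}\quad(0\le j<\kappa),\qquad
\eta_\kappa:=u-\sum_{j<\kappa}\alpha_j\eta_j .
\label{eq:cascade}
\end{equation}
The state is $\chi=\col(\xi,\eta_0,\ldots,\eta_{\kappa-1})\in\R^{n+m\kappa}$, and $\Lambda(\partial)\eta_0=u$. Define the matrix $M$ by
\begin{equation}
M\chi=\Lambda(\partial)\xi=\sum_{j=0}^\kappa\alpha_j\Big(A^j\xi+\sum_{k<j}A^{j-1-k}B\eta_k\Big).
\label{eq:M}
\end{equation}
Write~\eqref{eq:cascade} as $\dot\chi=\bar A\chi+\bar Bu$, put $\bar C=CM$, and call $\mathcal F_\kappa(\theta)=(\bar A,\bar B,\bar C)$ the \emph{filtered realization} of $\theta$. For $\kappa=0$, it is $\theta$ itself. Dynamic extensions of this kind are classical; see Brasch and Pearson~\cite{Brasch1970}.

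\begin{lemma}
The following statements hold for every plant $\theta$.
\begin{enumerate}
\item[(a)] $M\bar A=AM$ and $M\bar B=B$.
\item[(b)] If $\theta$ is controllable, so is $\mathcal F_\kappa(\theta)$.
\item[(c)] An unobservable eigenvalue of $\mathcal F_\kappa(\theta)$ is a root of $\Lambda$ or an unobservable eigenvalue of $\theta$.
\item[(d)] If $(P,K)$ is the stabilizing pair of $\theta$, then $(M\T PM,KM)$ is that of $\mathcal F_\kappa(\theta)$.
\end{enumerate}
\label{lem:filtered}
\end{lemma}

\begin{proof}
Along a smooth solution, apply $\Lambda(\partial)$ to the first equation in~\eqref{eq:cascade}. This shows that $x=M\chi$ satisfies $\dot x=Ax+Bu$, and (a) follows.

A state feedback makes $\eta_\kappa$ the input. The system then consists of $(A,B)$ with a chain of integrators before each input, which is controllable by the Hautus test. This proves (b).

For (c), let $\bar A\chi=\sigma\chi$ and $\bar C\chi=0$, with $\chi\ne0$ and $\Lambda(\sigma)\ne0$. Then $\eta_j=\sigma^j\eta_0$ and $\Lambda(\sigma)\eta_0=0$, so all $\eta_j$ vanish. Hence $\xi\ne0$, $A\xi=\sigma\xi$, and $\Lambda(\sigma)C\xi=0$.

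For (d), identity~\eqref{eq:square} carries over by (a). Under $u=KM\chi$, both $x=M\chi$ and $u$ decay exponentially. Since $\Lambda(\partial)\xi=x$, $\Lambda(\partial)\eta_0=u$, and $\Lambda$ is Hurwitz, $\chi$ also decays.
\end{proof}

\section{Minimum Number of Unknowns}

\subsection{Problem Formulation}

Filter-based parametrizations become exact once the filter transient has vanished. We describe this regime by starting the signals from rest at $t=-\infty$.

A \emph{history} is a continuous function $w=(u,y):(-\infty,0]\to\R^{m+p}$ that tends to zero exponentially as $t\to-\infty$. For a minimal plant $\theta$, let $\mathcal B_\theta$ be the set of histories that satisfy~\eqref{eq:plant} for some state trajectory $x$. By observability, $x(t)$ is a fixed bounded linear function of the segment of $w$ on $[t-1,t]$. Hence $x$ is unique and also tends to zero exponentially. With $(P,K)$ the stabilizing pair of $\theta$, the optimal value function and policy are
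\[
V_\theta(w)=x(0)\T Px(0),\qquad \pi_\theta(w)=Kx(0),\qquad w\in\mathcal B_\theta .
\]

\begin{definition}
A \emph{feature} is any map from the set of histories to $\R^{1+m}$, and a \emph{dictionary} is a countable set of features. A dictionary \emph{represents $\theta$ with $N$ unknowns} if it contains features $f_0,\ldots,f_N$ such that, for some $c\in\R^N$,
\begin{equation}
\begin{bmatrix}V_\theta(w)\\ \pi_\theta(w)\end{bmatrix}
=f_0(w)+\sum_{k=1}^Nc_kf_k(w)\qquad\text{for all }w\in\mathcal B_\theta .
\label{eq:representation}
\end{equation}
Both $c$ and the choice of $f_0,\ldots,f_N$ may depend on $\theta$.
\label{def:representation}
\end{definition}

No continuity or finite memory is required of a feature. The parametrization $V_\theta=z\T\bar Pz$, $\pi_\theta=\bar Kz$ of~\cite{Rizvi2020,Chen2026b} has the form~\eqref{eq:representation}, with the independent entries of $\bar P$ and $\bar K$ as unknowns. The freedom to choose features covers the selection of entries of $z$ in~\cite{Chen2026a}. Since one coefficient may enter both rows of~\eqref{eq:representation}, the elimination of the gain in~\cite{Lin2025} is covered as well. Some limit on the dictionary is necessary, because otherwise it could contain the answer for every plant.

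\begin{problem}[Minimum Number of Unknowns]
Determine the least $N$, denoted by $N^*(\theta_0)$, for which one dictionary represents every plant in some neighborhood of $\theta_0$ with $N$ unknowns. Determine also the numbers $N_V^*(\theta_0)$ and $N_\pi^*(\theta_0)$ obtained by imposing~\eqref{eq:representation} only for $V_\theta$ or only for $\pi_\theta$.
\end{problem}

The dictionary may be designed with full knowledge of $\theta_0$, and the neighborhood may be arbitrarily small. A lower bound for this problem therefore also applies when less is known about the plant.

\subsection{Upper Bound}

We use filters of order $\nu-1$ together with the unfiltered output. This choice is familiar from model reference adaptive control~\cite{Narendra1989}, and the selection step is that of~\cite{Chen2026a}.

\begin{proposition}
Under Assumption~\ref{ass:minimal},
\[
N_V^*(\theta_0)\le\frac{r(r+1)}2,\qquad N_\pi^*(\theta_0)\le mr,\qquad
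N^*(\theta_0)\le\frac{r(r+1)}2+mr .
\]
\label{prop:upper}
\end{proposition}

\begin{proof}
Take $\kappa=\nu-1$. For a signal $v$, let $v_f$ be the response of the filter $1/\Lambda(s)$ to $v$, started from rest at $-\infty$. Define
\begin{equation}
z=\col\big(u_f,\ldots,\partial^{\kappa-1}u_f,\ y_f,\ldots,\partial^{\kappa}y_f\big).
\label{eq:z}
\end{equation}
No measured signal is differentiated here, since $\partial^\kappa y_f=y-\sum_{j<\kappa}\alpha_j\partial^jy_f$.

Let $\theta=(A,B,C)$ be minimal with largest observability index at most $\nu$. All plants near $\theta_0$ have this property. For $w\in\mathcal B_\theta$, the signals $(u_f,x_f,y_f)$ satisfy~\eqref{eq:plant}. Therefore $\chi=\col(x_f,u_f,\ldots,\partial^{\kappa-1}u_f)\in\R^r$ solves~\eqref{eq:cascade}, and $M\chi=x$. Moreover,
\[
\partial^jy_f=CA^jx_f+\sum_{k<j}CA^{j-1-k}B\,\partial^ku_f,\qquad 0\le j\le\nu-1 .
\]
It follows that $z$ is an injective linear function of $\chi$. Some $r$ entries of $z$ thus form a vector $z_r$ that is an invertible linear function of $\chi$. Then $V_\theta$ is a quadratic form in $z_r(0)$, and $\pi_\theta$ is linear in $z_r(0)$. The required dictionary consists of the zero feature, the quadratic monomials of $z(0)$ placed in the first row, and the entries of $z(0)$ placed in each of the other rows.
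\end{proof}

\subsection{Plants with Common Histories}

We turn to the lower bound. From now on, $\theta_0=(A,B,C)$ satisfies Assumption~\ref{ass:minimal}. Fix $q\in\{1,2\}$, which will be the number of modes that can be made uncontrollable together. Set
\begin{equation}
\kappa=\max\{k\ge0:\dim\cN_k\ge q\},\qquad d=n+m\kappa,\qquad
(\bar A,\bar B,\bar C)=\mathcal F_\kappa(\theta_0).
\label{eq:kappa}
\end{equation}
Then $\dim\cN_{\kappa+1}\le q-1$. If $\cN_{\kappa+1}\ne\{0\}$, let $v_0$ span it and put $\chi_0=\col(v_0,0)\in\R^d$.

Choose $e\in\R^m$ with $\bar Be\ne0$. Choose a matrix $H\in\R^{n\times q}$ with independent columns in $\cN_\kappa$, and let $E=\col(H,0)\in\R^{d\times q}$ have columns $E_1,\ldots,E_q$. We require that
\begin{equation}
\bar Be,\ E_1,\ldots,E_j\quad\text{be independent whenever }1\le j\le q\text{ and }j<d .
\label{eq:lists}
\end{equation}
For $\kappa\ge1$ this is automatic, because $\bar Be$ lies in the last block of $\chi$. For $\kappa=0$ it can be arranged, because $\cN_0=\R^d$.

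\begin{lemma}
There exist distinct positive numbers $\lambda_1,\ldots,\lambda_d$ outside the spectrum of $\bar A$, and vectors $u_1,\ldots,u_d\in\R^m$, such that $t_i=(\lambda_iI-\bar A)^{-1}\bar Bu_i$ have the following properties.
\begin{enumerate}
\item[(a)] For $0\le j\le q$, the vectors $E_1,\ldots,E_j$ and any $d-j$ of the $t_i$ form a basis of $\R^d$.
\item[(b)] For $1\le j\le q$ with $j<d$, the vectors $\bar Be,E_1,\ldots,E_j$ and any $d-j-1$ of the $t_i$ form a basis.
\item[(c)] If $\chi_0$ is defined, it forms a basis with any $d-1$ of the $t_i$.
\end{enumerate}
\label{lem:position}
\end{lemma}

Appendix~\ref{app:position} contains the proof. Define
\[
T=[t_1\ \cdots\ t_d],\quad U=[u_1\ \cdots\ u_d],\quad Y=\bar CT,\quad
S=\diag(\lambda_1,\ldots,\lambda_d),\quad F=UT^{-1}.
\]
Then $(\bar A+\bar BF)T=TS$. For $\Delta\in\R^{q\times m}$, consider the perturbed system
\begin{equation}
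\dot\chi=\bar A\chi+\bar Bu+E\Delta(u-F\chi),\qquad y=\bar C\chi .
\label{eq:family}
\end{equation}
The perturbation vanishes under the feedback $u=F\chi$. Although~\eqref{eq:family} has order $d$, the next lemma shows that it always comes from a plant of order $n$.

\begin{lemma}
There are plants $\theta_\Delta=(A_\Delta,B_\Delta,C)$ of order $n$, polynomial in $\Delta$ and equal to $\theta_0$ at $\Delta=0$, such that~\eqref{eq:family} is similar to $\mathcal F_\kappa(\theta_\Delta)$ for every $\Delta$.
\label{lem:family}
\end{lemma}

\begin{proof}
Let $F_\xi$ consist of the first $n$ columns of $F$. By~\eqref{eq:cascade}, there are constant matrices $\Phi_j$ such that $u-F\chi=\sum_{j=0}^\kappa\Phi_j\eta_j-F_\xi\xi$. Define
\begin{equation}
A_\Delta=A-H\Delta F_\xi,\qquad B_\Delta=B+\sum_{j=0}^\kappa A_\Delta^jH\Delta\Phi_j .
\label{eq:perturbed}
\end{equation}
In~\eqref{eq:family}, the equations for the $\eta_j$ are those of~\eqref{eq:cascade}, while
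\[
\dot\xi=A_\Delta\xi+B\eta_0+\sum_{j=0}^\kappa H\Delta\Phi_j\eta_j .
\]
For $1\le j\le\kappa$, put $s_j=\sum_{k=0}^{j-1}A_\Delta^kH\Delta\Phi_j\eta_{j-1-k}$. Telescoping gives
\[
\dot s_j-A_\Delta s_j=H\Delta\Phi_j\eta_j-A_\Delta^jH\Delta\Phi_j\eta_0 .
\]
Hence $\hat\xi=\xi-\sum_{j=1}^\kappa s_j$ satisfies $\partial\hat\xi=A_\Delta\hat\xi+B_\Delta\eta_0$. The $s_j$ involve only $\eta_0,\ldots,\eta_{\kappa-1}$, so replacing $\xi$ by $\hat\xi$ is an invertible change of state.

We now compare the outputs. Since $CA^jH=0$ for $j<\kappa$, induction gives
\begin{equation}
CA_\Delta^j=CA^j,\qquad 0\le j\le\kappa .
\label{eq:samerows}
\end{equation}
Thus $Cs_j=0$ and $C\hat\xi=C\xi$. For the same reason, the perturbation does not enter the first $\kappa$ derivatives of $C\xi$. By~\eqref{eq:M}, along solutions of~\eqref{eq:family} we have
\[
\bar C\chi=\Lambda(\partial)C\xi=\Lambda(\partial)C\hat\xi,
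\]
which is the output of $\mathcal F_\kappa(\theta_\Delta)$.
\end{proof}

For matrices $G$, $U'$, and $Y'$ of suitable sizes, let $\Sigma(G,U',Y')$ denote the system
\begin{equation}
\dot\omega=S\omega+G(u-U'\omega),\qquad y=Y'\omega .
\label{eq:modal}
\end{equation}
The eigenvalues of $S$ are distinct and positive, so this system is stabilizable if and only if $G$ has no zero row. In the coordinates $\omega=T^{-1}\chi$, system~\eqref{eq:family} is
\[
\Sigma(G(\Delta),U,Y),\qquad G(\Delta)=T^{-1}(\bar B+E\Delta).
\]
Let $\Omega$ be the open set of $\Delta$ for which it has a stabilizing pair, and denote that pair by $(\cP(\Delta),\cK(\Delta))$. For $a\in\R^d$, define the history
\begin{equation}
w_a(t)=\big(Ue^{St}a,\ Ye^{St}a\big),\qquad t\le0 .
\label{eq:histories}
\end{equation}
It does not depend on $\Delta$.

\begin{corollary}
If $\theta_\Delta$ is minimal, then $\Delta\in\Omega$ and, for all $a\in\R^d$,
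\[
w_a\in\mathcal B_{\theta_\Delta},\qquad
V_{\theta_\Delta}(w_a)=a\T\cP(\Delta)a,\qquad
\pi_{\theta_\Delta}(w_a)=\cK(\Delta)a .
\]
\label{cor:common}
\end{corollary}

\begin{proof}
For every $\Delta$, the state $\omega(t)=e^{St}a$ and the input $u=U\omega$ solve $\Sigma(G(\Delta),U,Y)$ and produce $w_a$. Apply Lemma~\ref{lem:family} and parts (a) and (d) of Lemma~\ref{lem:filtered}.
\end{proof}

\subsection{Riccati Solutions Along the Family}

Our aim is to exclude affine relations among the entries of $\cP(\Delta)$ and $\cK(\Delta)$ for small $\Delta$. We first show that any such relation extends to all of $\Omega$. Let $\cZ$ be the set of $\Delta$ for which~\eqref{eq:family} has an unobservable eigenvalue on the imaginary axis. By Lemma~\ref{lem:riccati},
\begin{equation}
\Omega=\{\Delta\notin\cZ:\ G(\Delta)\text{ has no zero row}\}.
\label{eq:Omega}
\end{equation}

\begin{lemma}
The set $\cZ$ is empty or lies in an affine subspace of codimension two. If $\Delta\in\cZ$, then $G(\Delta)$ has no zero row.
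\label{lem:bad}
\end{lemma}

\begin{proof}
Let $\Delta\in\cZ$. By Lemmas~\ref{lem:family} and~\ref{lem:filtered}(c), there are a complex vector $v\ne0$ and a number $\sigma$ on the imaginary axis with $A_\Delta v=\sigma v$ and $Cv=0$. By~\eqref{eq:samerows}, $CA^jv=0$ for $0\le j\le\kappa$. Hence $\cN_{\kappa+1}\ne\{0\}$, so $q=2$ and $v$ is a multiple of the real vector $v_0$. Then $\sigma$ is real, and so $\sigma=0$. With $b=F_\xi v_0=F\chi_0$, the equation $A_\Delta v_0=0$ reads
\begin{equation}
H\Delta b=Av_0 .
\label{eq:bad}
\end{equation}
Since $Cv_0=0$ and $\theta_0$ is observable, $Av_0\ne0$, and therefore $b\ne0$. As $H$ has rank two, \eqref{eq:bad} defines an affine subspace of codimension two.

Equation~\eqref{eq:bad} also gives $E\Delta b=\bar A\chi_0$. Consequently,
\[
G(\Delta)b=T^{-1}(\bar A+\bar BF)\chi_0=ST^{-1}\chi_0 .
\]
Every entry of the right-hand side is nonzero by Lemma~\ref{lem:position}(c).
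\end{proof}

\begin{lemma}
Let $\ell(\Delta)$ be a real affine function of the entries of $\cP(\Delta)$ and $\cK(\Delta)$, with constant coefficients. If $\ell$ vanishes on a subset of $\Omega$ that is not null, then it vanishes on $\Omega$.
\label{lem:continuation}
\end{lemma}

\begin{proof}
We use two facts. A real analytic function on a connected open set either vanishes identically or has a null zero set~\cite{Mityagin2020}. The complement of finitely many affine subspaces of codimension at least two is connected and dense, so every set containing it is connected.

Suppose that $m\ge2$. By Lemma~\ref{lem:position}(a), no entry of $T^{-1}E_1$ is zero. Each row of $G(\Delta)$ therefore vanishes on an affine subspace of codimension $m$. By~\eqref{eq:Omega} and Lemma~\ref{lem:bad}, $\Omega$ is connected. Since $\ell$ is analytic by Lemma~\ref{lem:riccati}, the claim follows.

For $m=1$, the set $\Omega$ is disconnected, and we rescale the state. Let $D$ be the diagonal matrix whose diagonal is the vector $G(\Delta)$, and let $\mathbf 1$ be the vector of ones. The system $\Sigma(\mathbf 1,UD,YD)$ is stabilizable for every $\Delta$. Suppose that $\Delta\notin\cZ$ and that
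\[
(S-\mathbf 1UD)v=\sigma v,\qquad YDv=0,
\]
with $\sigma$ on the imaginary axis. Multiplication by $D$ gives $(S-G(\Delta)U)Dv=\sigma Dv$, so $Dv=0$ by the definition of $\cZ$. Then $Sv=\sigma v$, and hence $v=0$.

The rescaled system thus has an analytic stabilizing pair $(\widetilde\cP,\widetilde\cK)$ on an open set $\Omega'$ containing the complement of $\cZ$. This set is connected by Lemma~\ref{lem:bad}. On $\Omega$, the two systems are similar through $D$, so $\cP=D^{-1}\widetilde\cP D^{-1}$ and $\cK=\widetilde\cK D^{-1}$. Therefore $(\det D)^2\ell$ extends analytically to $\Omega'$ and must vanish there. Since $\det D\ne0$ on $\Omega$, the proof is complete.
\end{proof}

The next lemma is the main step. It makes a chosen set of modes almost uncontrollable, and shows that only the corresponding blocks of $\cP$ and $\cK$ survive to leading order. For an index set $\cI$, we write $S_\cI$ for the corresponding diagonal block of $S$, $G_\cI$ for the rows of $G$, and $U_\cI$, $Y_\cI$ for the columns of $U$, $Y$.

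\begin{lemma}
Let $\cI\subseteq\{1,\ldots,d\}$ have $j$ elements, where $1\le j\le q$. Let $\Gamma\in\R^{j\times m}$ have no zero row, and let $W$ solve
\begin{equation}
S_\cI W+WS_\cI=\Gamma R^{-1}\Gamma\T .
\label{eq:gramian}
\end{equation}
Then $W>0$, and there is a curve $\Delta(\varepsilon)$, lying in $\Omega$ for small $\varepsilon\ne0$, such that
\begin{equation}
\varepsilon^2\cP(\Delta(\varepsilon))\to\begin{bmatrix}W^{-1}&0\\0&0\end{bmatrix},\qquad
\varepsilon\cK(\Delta(\varepsilon))\to\begin{bmatrix}-R^{-1}\Gamma\T W^{-1}&0\end{bmatrix}
\label{eq:limits}
\end{equation}
as $\varepsilon\to0$. Here the indices in $\cI$ are listed first.
\label{lem:blowup}
\end{lemma}

\begin{proof}
The matrix $W$ is the controllability Gramian of the stable, controllable pair $(-S_\cI,\Gamma R^{-1/2})$, so $W>0$. Let $\cJ$ be the complement of $\cI$. If $\cJ$ is empty, all terms carrying that index are omitted below.

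\smallskip
\textbf{Step 1: Loss of controllability in exactly the modes $\cI$.}\quad
Consider only those $\Delta$ whose rows after the first $j$ are zero. By Lemma~\ref{lem:position}(a), the rows of $T^{-1}[E_1\ \cdots\ E_j]$ indexed by $\cI$ form an invertible matrix. Hence $\Delta\mapsto G_\cI(\Delta)$ is an affine bijection from these $\Delta$ onto $\R^{j\times m}$. Let $\Delta_*$ satisfy $G_\cI(\Delta_*)=0$, and put $G_*=G_\cJ(\Delta_*)$.

If a row $l\in\cJ$ of $G(\Delta_*)$ were also zero, then $\bar Be+E\Delta_*e=TG(\Delta_*)e$ would lie in the span of the $t_i$ with $i\in\cJ\setminus\{l\}$. This contradicts Lemma~\ref{lem:position}(b). Thus the subsystem
\begin{equation}
\dot\omega_\cJ=S_\cJ\omega_\cJ+G_*(u-U_\cJ\omega_\cJ),\qquad y=Y_\cJ\omega_\cJ
\label{eq:subsystem}
\end{equation}
is stabilizable. It is the restriction of $\Sigma(G(\Delta_*),U,Y)$ to the invariant subspace $\omega_\cI=0$. Since $G(\Delta_*)$ has a zero row, Lemma~\ref{lem:bad} gives $\Delta_*\notin\cZ$. Hence~\eqref{eq:subsystem} has no unobservable eigenvalue on the imaginary axis, and it has a stabilizing pair $(P_*,K_*)$.

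\smallskip
\textbf{Step 2: Solution of a limiting problem.}\quad
The spectra of $S_\cI$ and $S_\cJ$ are disjoint, so there is a matrix $Z$ with
\[
ZS_\cJ-S_\cI Z=\Gamma(U_\cJ-K_*).
\]
Put $\widetilde\Gamma=\Gamma-ZG_*$, and consider
\[
\Sigma_0=\Sigma\big(\col(\widetilde\Gamma,G_*),\ [0\ \ U_\cJ],\ [0\ \ Y_\cJ]\big).
\]
Along its solutions, $\omega_\cJ$ and $y$ obey~\eqref{eq:subsystem}. Define $\zeta=\omega_\cI+Z\omega_\cJ$ and $v=u-K_*\omega_\cJ$. Then
\[
\dot\zeta=S_\cI\zeta+(ZS_\cJ-S_\cI Z)\omega_\cJ+\Gamma(u-U_\cJ\omega_\cJ)=S_\cI\zeta+\Gamma v .
\]
Identity~\eqref{eq:square} for the subsystem and equation~\eqref{eq:gramian} give, respectively,
\begin{align*}
\partial(\omega_\cJ\T P_*\omega_\cJ)+\|y\|_{Q_y}^2+\|u\|_R^2&=\|v\|_R^2,\\
\partial(\zeta\T W^{-1}\zeta)+\|v\|_R^2&=\|v+R^{-1}\Gamma\T W^{-1}\zeta\|_R^2 .
\end{align*}
Adding them shows that~\eqref{eq:square} holds for $\Sigma_0$ with the pair $(P_0,K_0)$ defined by
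\begin{equation}
\omega\T P_0\omega=\omega_\cJ\T P_*\omega_\cJ+\zeta\T W^{-1}\zeta,\qquad
K_0\omega=K_*\omega_\cJ-R^{-1}\Gamma\T W^{-1}\zeta .
\label{eq:limitpair}
\end{equation}
Under $u=K_0\omega$, equation~\eqref{eq:gramian} gives $\dot\zeta=-WS_\cI W^{-1}\zeta$. Thus $\zeta$ and $v$ decay exponentially. So does $\omega_\cJ$, because $K_*$ stabilizes~\eqref{eq:subsystem}. Therefore $(P_0,K_0)$ is the stabilizing pair of $\Sigma_0$. Setting $\omega_\cJ=0$ in~\eqref{eq:limitpair} shows that the $\cI\times\cI$ block of $P_0$ is $W^{-1}$, and that the columns of $K_0$ indexed by $\cI$ are $-R^{-1}\Gamma\T W^{-1}$.

\smallskip
\textbf{Step 3: Passage to the limit.}\quad
Use the bijection of Step~1 to define $\Delta(\varepsilon)$ by $G_\cI(\Delta(\varepsilon))=\varepsilon\widetilde\Gamma$. Then $\Delta(\varepsilon)\to\Delta_*$. For $\varepsilon\ne0$, let $D=\diag(\varepsilon I_j,I_{d-j})$. Since $D$ commutes with $S$, the substitution $\omega=D\widetilde\omega$ turns $\Sigma(G(\Delta(\varepsilon)),U,Y)$ into
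\[
\Sigma\big(\col(\widetilde\Gamma,G_\cJ(\Delta(\varepsilon))),\ [\varepsilon U_\cI\ \ U_\cJ],\ [\varepsilon Y_\cI\ \ Y_\cJ]\big).
\]
This system tends to $\Sigma_0$. By Lemma~\ref{lem:riccati}, $\Delta(\varepsilon)\in\Omega$ for small $\varepsilon\ne0$, and
\[
D\,\cP(\Delta(\varepsilon))\,D\to P_0,\qquad \cK(\Delta(\varepsilon))\,D\to K_0 .
\]
Since $\varepsilon D^{-1}\to\diag(I_j,0)$, the limits~\eqref{eq:limits} follow.
\end{proof}

\begin{proposition}
Let $\mathcal E\subseteq\Omega$ be a set that is not null. The matrices $\cK(\Delta)$, $\Delta\in\mathcal E$, have affine hull $\R^{m\times d}$. If $q=2$, the pairs $(\cP(\Delta),\cK(\Delta))$, $\Delta\in\mathcal E$, have affine hull $\mathbb S^d\times\R^{m\times d}$.
\label{prop:hull}
\end{proposition}

\begin{proof}
Suppose that
\[
\ell(\Delta)=\ell_0+\tr\big(\Xi\,\cP(\Delta)\big)+\tr\big(\Psi\T\cK(\Delta)\big)
\]
vanishes on $\mathcal E$. Here $\Xi\in\mathbb S^d$ and $\Psi\in\R^{m\times d}$, and $\Xi=0$ if $q=1$. We must show that all coefficients are zero. By Lemma~\ref{lem:continuation}, $\ell$ vanishes on $\Omega$, and hence along the curves of Lemma~\ref{lem:blowup}.

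Let $q=2$. First take $\cI=\{i\}$. The limit of $\varepsilon^2\ell(\Delta(\varepsilon))$ is $\Xi_{ii}/W$, so $\Xi_{ii}=0$ for every $i$. Next take $\cI=\{i,k\}$, and let both rows of $\Gamma$ equal a nonzero row $\gamma$. Then
\[
W_{12}=\frac{\gamma R^{-1}\gamma\T}{\lambda_i+\lambda_k}>0,\qquad
\lim_{\varepsilon\to0}\varepsilon^2\ell(\Delta(\varepsilon))=-\frac{2\,\Xi_{ik}W_{12}}{\det W}.
\]
Hence $\Xi_{ik}=0$. We conclude that $\Xi=0$ for both values of $q$.

Finally, take $\cI=\{i\}$ and any nonzero row $\Gamma$. The limit of $\varepsilon\ell(\Delta(\varepsilon))$ is $-\Psi_i\T R^{-1}\Gamma\T/W$, where $\Psi_i$ is column $i$ of $\Psi$. As $\Gamma$ is arbitrary, $\Psi_i=0$. Thus $\Psi=0$, and then $\ell_0=0$.
\end{proof}

\subsection{Main Result}

\begin{theorem}
Let $\theta_0$ satisfy Assumption~\ref{ass:minimal}, let $Q_y>0$ and $R>0$, and let $\mu$ and $r$ be given by~\eqref{eq:indices}.
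\begin{enumerate}
\item[(a)] If $\mu\ge2$, then
\[
N_V^*(\theta_0)=\frac{r(r+1)}2,\qquad N^*(\theta_0)=\frac{r(r+1)}2+mr .
\]
\item[(b)] If $\mu=1$ and $r'=r-m$, then
\begin{gather*}
\frac{r'(r'+1)}2\le N_V^*(\theta_0)\le\frac{r(r+1)}2,\\
\frac{r'(r'+1)}2+mr'\le N^*(\theta_0)\le\frac{r(r+1)}2+mr .
\end{gather*}
\item[(c)] In both cases, $N_\pi^*(\theta_0)=mr$.
\end{enumerate}
The lower bounds remain valid if only plants with the same matrix $C$ as $\theta_0$ have to be represented.
\label{thm:main}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives the upper bounds. Suppose that a dictionary represents every plant in a neighborhood of $\theta_0$ with $N$ unknowns. Carry out the construction of Section~3.3 with $q=2$. For all $\Delta$ in a small ball about zero, $\theta_\Delta$ is minimal, lies in this neighborhood, and has output matrix $C$.

There are only countably many tuples $(f_0,\ldots,f_N)$ in the dictionary, and a ball is not a countable union of null sets. Hence a single tuple represents $\theta_\Delta$ for all $\Delta$ in a set $\mathcal E$ that is not null. Evaluate~\eqref{eq:representation} on the histories~\eqref{eq:histories}. By Corollary~\ref{cor:common},
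\[
\begin{bmatrix}a\T\cP(\Delta)a\\ \cK(\Delta)a\end{bmatrix}
=f_0(w_a)+\sum_{k=1}^Nc_k(\Delta)f_k(w_a),\qquad a\in\R^d,\quad\Delta\in\mathcal E .
\]
As functions of $a$, the right-hand sides lie in one affine space of dimension at most $N$. The left-hand side, as a function of $a$, depends linearly and injectively on $(\cP(\Delta),\cK(\Delta))$. Proposition~\ref{prop:hull} therefore gives $N\ge d(d+1)/2+md$. If only the value function is represented, the same argument applied to the first row gives $N\ge d(d+1)/2$.

If $\mu\ge2$, then~\eqref{eq:kappa} gives $\kappa=\nu-1$ and $d=r$, which proves (a). If $\mu=1$, then $\nu\ge2$ because $n\ge2$, and $\dim\cN_{\nu-2}\ge2$. Thus $\kappa=\nu-2$ and $d=r-m$, which proves (b).

For (c), take $q=1$, so that $d=r$ in all cases. The same argument for the last $m$ rows, with the first assertion of Proposition~\ref{prop:hull}, gives $N\ge mr$.
\end{proof}

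\section{Consequences for Model-Free Output Feedback LQR}

Theorem~\ref{thm:main} first determines how far the dimension $n(m+1)$ of~\cite{Chen2026a} can be lowered by changing the filter.

\begin{corollary}
Let Assumption~\ref{ass:minimal} hold, and fix a countable list of scalar functions of the history. Suppose that, for each plant $\theta$ near $\theta_0$, the state $x(0)$ is a linear function on $\mathcal B_\theta$ of some $k$ members of the list. Then $k\ge r$. The entries of~\eqref{eq:z} attain $k=r$.
\end{corollary}

\begin{proof}
The hypothesis yields a representation of $\pi_\theta$ with $mk$ unknowns, so $k\ge r$ by Theorem~\ref{thm:main}(c). Attainment was shown in the proof of Proposition~\ref{prop:upper}.
\end{proof}

The vector $z_r$ in that proof is the state of a system similar to $\mathcal F_{\nu-1}(\theta)$. By Lemma~\ref{lem:filtered}, this system is controllable and detectable, and it has the same optimal cost and input as the plant. The PI and VI regressions of~\cite{Chen2026a} can therefore be written with this $z_r$, and they then have $r(r+1)/2+mr$ unknowns.

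\begin{corollary}
For an open dense set of plants with $n\ge2$, we have $r=n+m(\lceil n/p\rceil-1)$. For these plants, $N^*=r(r+1)/2+mr$ whenever $p$ does not divide $n-1$. With $m$ and $p$ fixed and $n\to\infty$, and without any divisibility condition,
\begin{equation}
N^*=\frac{(m+p)^2}{2p^2}\,n^2+O(n).
\label{eq:generic}
\end{equation}
\end{corollary}

\begin{proof}
Generically, the plant is minimal and $\dim\cN_k=\max\{n-pk,0\}$. Then $\nu=\lceil n/p\rceil$ and $\mu=n-p(\nu-1)$, so $\mu=1$ exactly when $p$ divides $n-1$. In that case, the two bounds on $N^*$ in Theorem~\ref{thm:main}(b) differ by $mr+m(m+1)/2=O(n)$.
\end{proof}

The regressions of~\cite{Chen2026a} have $(m+1)^2n^2/2+O(n)$ unknowns. For generic plants, the largest possible improvement within Definition~\ref{def:representation} therefore tends to the factor
\[
\left(\frac{p(m+1)}{m+p}\right)^2 ,
\]
which equals one for a single output. The quadratic growth in~\eqref{eq:generic} cannot be removed, although the transfer matrix has only $n(m+p)$ parameters.

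\begin{remark}
For features that are continuous in the supremum norm, it suffices to impose~\eqref{eq:representation} on experiments that start from rest at a finite time. Indeed, let $w\in\mathcal B_\theta$. Keep it on $[-\tau,0]$, set it to zero before $-\tau-1$, and in between steer $(x,u)$ continuously from zero to $(x(-\tau),u(-\tau))$. By controllability, the steering input can be chosen linear in this endpoint. The new histories have the same $x(0)$ and converge uniformly to $w$ as $\tau\to\infty$.
\end{remark}

\begin{remark}
For a fixed tuple of features, the bound tolerates small errors. Let $N_0$ be the lower bound on $N^*$ in Theorem~\ref{thm:main}, and fix a neighborhood of $\theta_0$. Consider the finitely many histories $w_a$ for which $a$ is a coordinate vector or a sum of two. The values of $(V,\pi)$ on them determine $(\cP,\cK)$. By Proposition~\ref{prop:hull}, the neighborhood contains $N_0+1$ plants whose vectors of values are affinely independent, and this property is open. Hence there is a $\delta>0$, independent of the features, such that every fixed tuple with fewer than $N_0$ unknowns has error at least $\delta$ for one of these plants and histories. We do not estimate $\delta$.
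\end{remark}

\begin{remark}
Linearity in the unknowns is essential. Integration of~\eqref{eq:square} gives
\[
V_\theta(w)=\int_{-\infty}^0\big(\|u-K_rz_r\|_R^2-\|y\|_{Q_y}^2-\|u\|_R^2\big)\,dt,
\]
where $K_rz_r$ is the optimal input. This expression is quadratic in only $mr$ unknowns. Theorem~\ref{thm:main} also places no restriction on methods that first identify a model and then build features depending continuously on it. A method that represents only the policy is subject only to part (c).
\end{remark}

\section{Example}

The jet transport model used in~\cite{Chen2026a} is minimal, with $n=4$ and $m=p=2$. Its matrices satisfy
\[
C=\begin{bmatrix}0&1&0&0\\0&0&0&1\end{bmatrix},\qquad
CA=\begin{bmatrix}0.5980&-0.1150&-0.0318&0\\0&0.0805&1&0\end{bmatrix}.
\]
The kernel of $C$ is spanned by the first and third coordinate vectors. The corresponding columns of $CA$ have determinant $0.598\ne0$. Hence $\nu=2$, $\mu=2$, and $r=6$, and Theorem~\ref{thm:main} gives
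\[
N_V^*=21,\qquad N_\pi^*=12,\qquad N^*=33 .
\]
These values are attained, without any selection step, by
\[
z_r=\col(u_f,\,y_f,\,y-2y_f),\qquad \dot u_f=-2u_f+u,\qquad \dot y_f=-2y_f+y .
\]

Table~\ref{tab:counts} lists the counts that result from each filter. Its last column combines the filter with the elimination of the gain from~\cite{Lin2025}. That elimination is unavailable in the last row, because $\dot y$ contains the unknown matrix $CB$. Theorem~\ref{thm:main} shows that no parametrization covered by Definition~\ref{def:representation} brings the count to $32$, however small the neighborhood of the aircraft model.

\begin{table}[ht]
\centering
\caption{Number of Unknowns for the Aircraft Model}
\label{tab:counts}
\begin{tabular}{@{}lccc@{}}
\toprule
Filtered vector & Dimension & Unknowns & With the gain eliminated\\
\midrule
Full vector~\cite{Rizvi2020} & 16 & 168 & 136\\
Reduced vector~\cite{Chen2026a,Chen2026b} & 12 & 102 & 78\\
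Filters of order $\nu$~\cite{Bosso2025} & 8 & 52 & 36\\
Vector~\eqref{eq:z} & 6 & \textbf{33} & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We bounded the number of unknowns in exact, linearly parametrized representations of the optimal value function and policy near a minimal plant of order $n\ge2$. When the largest observability index $\nu$ is repeated, the monomials of a filtered vector of dimension $n+m(\nu-1)$ are optimal among all countable dictionaries of functions of the input--output history. When it is not repeated, they are optimal up to $mr+m(m+1)/2$ unknowns. Closing this gap remains open, as does a quantitative trade-off between the number of unknowns and the approximation error.

\appendix
\section{Proof of Lemma~\ref{lem:position}}
\label{app:position}

Consider the following finitely many lists of vectors: $(E_1,\ldots,E_j)$ for $0\le j\le q$, the lists in~\eqref{eq:lists}, and $(\chi_0)$ when it is defined. Each list is linearly independent. We choose the $t_i$ one at a time, so that every list of length $k$ stays independent when any $d-k$ or fewer of the chosen vectors are added to it. After $d$ steps, this property gives (a)--(c).

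Suppose that $t_1,\ldots,t_{i-1}$ have been chosen. The property is preserved if $t_i$ avoids every subspace spanned by a list of length $k$ and at most $d-k-1$ earlier vectors. There are finitely many such subspaces, and each is proper. For each of them, take a nonzero vector $h$ orthogonal to it. The rational function
\[
(\lambda,u)\mapsto h\T(\lambda I-\bar A)^{-1}\bar Bu
\]
is not identically zero. Otherwise, expansion at $\lambda=\infty$ would give $h\T\bar A^l\bar B=0$ for all $l\ge0$, contrary to Lemma~\ref{lem:filtered}(b).

The product of these functions is again a nonzero rational function. It is therefore nonzero at some point $(\lambda_i,u_i)$ for which $\lambda_i$ is positive, lies outside the spectrum of $\bar A$, and differs from $\lambda_1,\ldots,\lambda_{i-1}$. The corresponding $t_i$ avoids all the subspaces. \qed

\end{document}
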